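# Personalized Coupled Tensor Decomposition: An Asymptotically Sharp Threshold for Generic Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a personalized coupled tensor decomposition, each of $K$ datasets is a multilinear view of one common low-rank tensor plus a low-rank tensor of its own. The uniqueness theorem of Borsoi, Usevich, Brie and Adali has two restrictions: 1) some dataset must be uniquely decomposable by itself; and 2) every mode must be observed at full resolution in some dataset. We remove both. For given measurement matrices and ranks, we define the *load* as the largest ratio of unknowns to equations over a family of subsystems. A generic decomposition is not unique when the load exceeds $1$. It is unique when the load is at most $1-96K^2n^2/g^3$, where $n$ is the largest dimension and $g$ measures the overlap of the views. For fixed $K$ and $g$ proportional to $n$, this determines the whole region of admissible ranks up to a factor $1-O(1/n)$. The region can extend beyond the ranks at which any single dataset is unique. We compute it for three acquisition schemes, and also extend the earlier generic theorem in all dimensions.

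## I. Introduction

Coupled tensor decompositions (CTDs) explain several datasets through factors that they share. A joint decomposition may be unique when the separate ones are not. This paper quantifies that gain.

**Shared and distinct features:** Borsoi et al. [1] proposed a personalized CTD in which a common tensor is seen through known matrices acting on each mode, and every dataset has an additional component of its own. Without these components, the model includes those used for spectral image fusion [2] and regular tensor sampling [3]. Shared and unshared components were also studied in [4], without general measurement matrices.

**Uniqueness of CTDs:** Deterministic conditions for decompositions with one shared factor were given in [5]. The arguments of [1]–[3] start from a dataset whose own decomposition is unique. In [1] this is ensured by Kruskal's condition [6] and supplemented by uni-mode uniqueness [7], which allows fewer than $3n/2$ terms in an $n\times n\times n$ dataset. Generic results for a single tensor, such as [8], can be inserted into the deterministic theorem of [1] to reach about $n^2/3$ terms. No argument that needs a uniquely decomposable dataset can go further, since that dataset would have more unknowns than entries. For a different coupled model, [9] tests the joint Jacobian numerically.

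The closest general results come from algebraic geometry. Blomenhofer and Casarotti obtain nearly optimal conditions for finitely many decompositions, with one [10] or several [11] types of terms. They need a symmetry group acting irreducibly on the data space. Here the data space is reducible, and the measurement matrices may have no symmetries except scalars. The passage from finitely many decompositions to one is treated in [12], [13] for terms of a single type.

**Contribution:** We analyze all datasets jointly and obtain the following results.

1) A necessary condition and a sufficient condition for generic uniqueness that agree asymptotically (Theorem 3). The measurement matrices are fixed and need not be generic. None needs full column rank, and no dataset needs a unique decomposition.

2) A version with an additive margin on the ranks, which applies when the measurement matrices of each mode have a common vector in their row spaces. For three $100\times100\times100$ datasets with identity measurements and equal ranks, it certifies rank $1920$. The generic theorem of [1] certifies $74$, and no argument based on a uniquely decomposable dataset can exceed $1677$.

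3) An extension of the generic theorem of [1], valid in all dimensions, in which several low-resolution views replace a full-resolution one (Theorem 2).

The main new tool is Lemma 3, which replaces the group action of [10], [11] by a differentiation argument. Section II fixes notation, Section III describes the model, and Section IV contains the results and proofs.

## II. Background

### A. Definitions and notation

All spaces are real. We write $[K]=\{1,\dots,K\}$, $\langle\cdot\rangle$ for linear span, and $\otimes$ for the tensor product. For subspaces $U_j\subseteq V_j$, let
$$S(U_1,U_2,U_3)=U_1\otimes V_2\otimes V_3+V_1\otimes U_2\otimes V_3+V_1\otimes V_2\otimes U_3 .$$
This is the kernel of the quotient map onto $\bigotimes_j(V_j/U_j)$.

**Definition 1.** Let $Q_1,\dots,Q_h$, $h\ge2$, be matrices with $M$ columns, and let $Q_I$ be the stack of the $Q_k$ with $k\in I$. Their *overlap* is
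$$\min_{\emptyset\ne I\subsetneq[h]}\big(\operatorname{rank}Q_I+\operatorname{rank}Q_{[h]\setminus I}-\operatorname{rank}Q_{[h]}\big).$$
They have a *common row* if their row spaces share a nonzero vector.

The overlap is at most $\min_k\operatorname{rank}Q_k$. Equality holds if some $Q_k$ has full column rank.

### B. Polyadic decomposition

A polyadic decomposition $[\![X_1,X_2,X_3]\!]$ is the sum of the tensor products of corresponding columns of the $X_j$. It is *essentially unique* if every decomposition of the same tensor with as many columns has the same terms, up to order. It is *mode-$j$ unique* if every such decomposition has the same $X_j$, up to order and nonzero scaling of the columns.

The nonzero rank-one tensors in $V_1\otimes V_2\otimes V_3$ form a manifold of dimension $\sum_j\dim V_j-2$. For $x=(a,b,c)$, its tangent space at $a\otimes b\otimes c$ is
$$\tau(x)=V_1\otimes b\otimes c+a\otimes V_2\otimes c+a\otimes b\otimes V_3 .$$

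### C. Generic properties

"Generic" and "almost surely" (a.s.) mean outside a Lebesgue null set. Such statements hold with probability one under any jointly absolutely continuous distribution.

A *family* of subspaces $F(x)$ is one that, for generic $x$, is the column space of a matrix polynomial in $x$. Its dimension is a.s. constant. By Cramer's rule, sums and intersections of families are families, as are their images and preimages under linear maps polynomial in $x$.

We use the following facts on semialgebraic sets [14]. Their projections are semialgebraic. Their dimension is at most that of a projection plus the largest dimension of a fiber. They have interior if they have positive measure. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is $C^2$ on a dense open subset.

## III. Personalized coupled tensor decomposition

The model of [1] consists of $K\ge2$ tensors
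$$\mathcal Y_k=\mathscr P_k(\mathcal C)+\mathcal D_k,\qquad \mathscr P_k=P_{k,1}\otimes P_{k,2}\otimes P_{k,3},\tag{1}$$
with known matrices $P_{k,j}\in\mathbb R^{N_{k,j}\times M_j}$. The common tensor $\mathcal C=[\![C_1,C_2,C_3]\!]$ has $R\ge1$ terms. The distinct tensor $\mathcal D_k=[\![D_{k,1},D_{k,2},D_{k,3}]\!]$ has $L_k$ terms. Thus $\mathcal Y_k$ has a decomposition with factors $[P_{k,j}C_j,\,D_{k,j}]$.

We assume that every $P_{k,j}$ has rank at least two, and that the stack of $P_{1,j},\dots,P_{K,j}$ has full column rank for each $j$. The latter is necessary, since a vector in the common kernel could be added to a column of $C_j$.

The model is *recoverable* at given factors if every solution of (1) with the same numbers of columns has the same $\mathcal C$ and $\mathcal D_k$. It is *essentially unique* if, in addition, each of these tensors has the same terms up to order. Since $\mathcal C$ determines all the $\mathcal D_k$, it is enough to establish recoverability for a subset of the datasets.

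**Example 1** (multitask data). All $P_{k,j}$ are identity matrices, as in the fMRI application of [1].

**Example 2** (spectral image fusion). Here $K=2$, and the datasets have sizes $m_1\times m_2\times M_3$ and $M_1\times M_2\times m_3$, with $2\le m_j<M_j$. The degradations $P_{1,1},P_{1,2},P_{2,3}$ have full row rank. The other matrices are identities.

**Example 3** (partial views). Here $K=3$ and $M_j=3m$. Each mode is divided into three blocks of $m$ coordinates, and $P_{k,j}$ deletes block $k$. No dataset sees any mode in full, and there is no common row.

To treat all terms alike, we give the common terms *type* $0$ and the terms of $\mathcal D_k$ type $k$. Put $N_{0,j}=M_j$ and $r=(r_0,\dots,r_K)=(R,L_1,\dots,L_K)$. For $0\le k\le K$, let
$$V_{k,j}=\mathbb R^{N_{k,j}},\qquad E_k=V_{k,1}\otimes V_{k,2}\otimes V_{k,3},\qquad d_k=\textstyle\sum_jN_{k,j}-2 .$$
The data space is $E=E_1\oplus\dots\oplus E_K$. Let $\mathscr L_0=(\mathscr P_1,\dots,\mathscr P_K):E_0\to E$, and let $\mathscr L_k:E_k\to E$ be the inclusion for $k\ge1$.

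A *point of type $k$* is a triple $x=(a,b,c)\in\prod_jV_{k,j}$. Its contribution to the data, and the image of the derivative of that contribution, are
$$\phi_k(x)=\mathscr L_k(a\otimes b\otimes c),\qquad T_k(x)=\operatorname{im}\phi_k'(x)=\mathscr L_k\tau(x).$$
We omit the subscript when the type is clear. Finally, let $n=\max N_{k,j}$ and $d=\max d_k$, with $k=0$ included. Let $g$ be the least, over $j\in[3]$, of the overlaps of $P_{1,j},\dots,P_{K,j}$. Every $P_{k,j}$ then has rank at least $g$.

## IV. Uniqueness of the decomposition

We first extend the argument based on individual datasets. We then prove the main result, which uses the datasets jointly.

### A. Recoverability from individually unique datasets

The generic theorem of [1] reads as follows.

**Theorem 1** ([1, Theorem 4]). *Let $\eta,\xi_1,\xi_2,\xi_3\in[K]$ be not all equal, and let each $P_{\xi_j,j}$ have full column rank. Put $\kappa_{k,i}=\min\{\operatorname{rank}P_{k,i},R+L_k\}$. Suppose that $\sum_i\kappa_{\eta,i}\ge2(R+L_\eta)+2$ and that, for each $j$ and $k=\xi_j$,*
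$$\min\{N_{k,j},\min\{M_j,R\}+L_k\}+\textstyle\sum_{i\ne j}\kappa_{k,i}\ge2(R+L_k)+2 .$$
*Then the model is a.s. recoverable.*

The full-resolution requirement can be dropped.

**Theorem 2.** *Let $\eta\in[K]$, and let $\Gamma_1,\Gamma_2,\Gamma_3\subseteq[K]$ contain $\eta$ and not all equal $\{\eta\}$. Assume:*

**B1:** *Almost surely, the decomposition of $\mathcal Y_\eta$ is essentially unique, and that of $\mathcal Y_k$ is mode-$j$ unique for all $j$ and $k\in\Gamma_j$.*

**B2:** *For each $j$, the stack of the $P_{k,j}$, $k\in\Gamma_j$, has full column rank. If $|\Gamma_j|\ge2$, their overlap is at least $|\Gamma_j|$.*

*Then the model is a.s. recoverable.*

Theorem 1 follows by taking $\Gamma_j=\{\eta,\xi_j\}$. Its inequalities imply B1, as shown in [1], and for $\xi_j\ne\eta$ the overlap equals $\operatorname{rank}P_{\eta,j}\ge2$. The proof of Theorem 2 rests on the following lemma.

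**Lemma 1.** *Let $Q_1,\dots,Q_h$ have $M$ columns and overlap $\omega$, and let $Y$ be the range of their stack.*

*(i) If $\mu\in\mathbb R^h$ is not constant, the subspace $\{a:(\mu_kQ_ka)_k\in Y\}$ has codimension at least $\omega$.*

*(ii) Suppose that $\omega\ge h$ or that there is a common row. For generic $a$, every solution $(u,\mu)$ of $Q_ku=\mu_kQ_ka$, $k\in[h]$, has constant $\mu$.*

*Proof.* (i) For a square matrix $B$, put $c(B)=\dim(Y+BY)-\dim Y$. The codimension in question is $c(\Delta)$, where $\Delta$ multiplies block $k$ by $\mu_k$. The number $c(B)$ is unchanged by adding a multiple of the identity to $B$, by nonzero scaling, and by inversion.

As $z\to\mu_1$, the matrix $(\mu_1-z)(\Delta-z\,\mathrm{Id})^{-1}$ tends to the projector $\Pi$ onto the blocks in $I=\{k:\mu_k=\mu_1\}$. Rank is lower semicontinuous, so $c(\Delta)\ge c(\Pi)$. Finally, $Y+\Pi Y=\Pi Y\oplus(\mathrm{Id}-\Pi)Y$ has dimension $\operatorname{rank}Q_I+\operatorname{rank}Q_{[h]\setminus I}$. Hence $c(\Pi)\ge\omega$.

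(ii) Consider the pairs $(a,\mu)$, with $\mu$ a nonconstant unit vector, for which a solution $u$ exists. By (i), they form a semialgebraic set of dimension at most $M-\omega+h-1$. This is less than $M$ if $\omega\ge h$. If instead $\ell$ is a common row, then $\ell(u)=\mu_k\ell(a)$ for all $k$, and generically $\ell(a)\neq0$. ∎

*Proof of Theorem 2.* Hats denote a second solution of (1).

**Step 1 (matching columns).** Let $h=|\Gamma_j|\ge2$, and let $u$ be a column of $\widehat C_j$. By B1, $P_{k,j}u=\mu_ky_k$ for $k\in\Gamma_j$, where $\mu_k\ne0$ and $y_k$ is a column of $[P_{k,j}C_j,D_{k,j}]$. So $(\mu_ky_k)_k$ lies in the range $Y$ of the stack.

For fixed $\mu$ and fixed column positions, this is a linear condition on the true factors. If some $y_k$ is a column of $D_{k,j}$, varying that column shows that the codimension is at least $\dim(Y+V_{k,j})-\dim Y\ge h$. Otherwise, choose a column $a$ of $C_j$ that occurs, and set to zero the entries of $\mu$ belonging to other columns. Lemma 1(i) gives codimension at least $h$, unless the resulting vector is constant.

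Unit vectors $\mu$ vary in dimension $h-1$, so a.s. only this last case occurs. By B2, $u$ is then a multiple of $a$.

**Step 2 (matching terms).** Almost surely, the columns of each $[P_{\eta,j}C_j,D_{\eta,j}]$ are pairwise independent. By B1, $\mathscr P_\eta$ sends the terms of $\widehat{\mathcal C}$ to different terms of the true decomposition of $\mathcal Y_\eta$. By Step 1, applied in a mode with $|\Gamma_j|\ge2$, the image of a term $\hat t$ is $\mathscr P_\eta(t)$ for a term $t$ of $\mathcal C$.

The vectors of $\hat t$ and $t$ are proportional in every mode. This follows from Step 1 if $|\Gamma_j|\ge2$, and from injectivity of $P_{\eta,j}$ otherwise. Since $\mathscr P_\eta(\hat t)=\mathscr P_\eta(t)\neq0$, we get $\hat t=t$. Hence $\widehat{\mathcal C}=\mathcal C$. ∎

### B. The generic uniqueness threshold

A *subsystem* is a tuple $U$ of subspaces $U_{k,j}\subseteq V_{k,j}$, for $0\le k\le K$ and $j\in[3]$. It specifies directions in which the factors may move. With $U_k=(U_{k,1},U_{k,2},U_{k,3})$, put
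$$p_k(U)=\min\Big\{d_k,\sum_j\dim U_{k,j}\Big\},\qquad e(U)=\dim\sum_{k=0}^K\mathscr L_kS(U_k).$$
The first number counts unknowns per term of type $k$. The second counts the equations that these unknowns can affect.

**Definition 2.** The *load* of the rank vector $r$ is
$$\lambda(r)=\max_{U\ne0}\frac{\sum_{k=0}^Kr_k\,p_k(U)}{e(U)} .$$

A *symmetry* is a tuple of invertible maps $G_{k,j}$ of the $V_{k,j}$ such that $G_{k,j}P_{k,j}=P_{k,j}G_{0,j}$ for $k\ge1$. It acts on each $E_k$, and hence on $E$, and these actions commute with the $\mathscr L_k$. A subsystem is *invariant* if every symmetry preserves all its subspaces.

**Theorem 3.** *Consider the model (1).*

**(a)** *If $\lambda(r)>1$, it is a.s. not essentially unique. If moreover $(r_k+d_k)d_k\le\dim E_k$ for all $k$, it is a.s. not recoverable.*

**(b)** *It is a.s. essentially unique if $g\ge1$ and*
$$\lambda(r)\le1-\frac{96K^2n^2}{g^3}.\tag{2}$$

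**(c)** *Suppose that $P_{1,j},\dots,P_{K,j}$ have a common row for each $j$. Then it is a.s. essentially unique if*
$$\sum_{k=0}^K(r_k+2d)\,p_k(U)\le e(U)\quad\text{for every invariant }U.\tag{3}$$

For the measurement matrices allowed in Theorem 1, $g$ is simply the least rank of a $P_{k,j}$. Whenever $K$ is fixed and $g$ is proportional to $n$, parts (a) and (b) decide essential uniqueness for all rank vectors except those with load between $1-O(1/n)$ and $1$.

We need four more lemmas. The first is a form of the stationarity argument of Ådlandsvik [15], Nenashev [16], and Blomenhofer and Casarotti [10], [11]. We prove the version used here.

Let $F_k(x)$ be finitely many families of subspaces of one space, with generic dimensions $\delta_k$. A *sample of size* $\nu=(\nu_k)$ is a list $X$ of jointly generic points, $\nu_k$ of them of type $k$. Let $F(X)$ be the sum of their subspaces and $f(\nu)$ its generic dimension. Write $\mathbf 1_k$ for the $k$th unit vector and $\mathbf 1$ for the all-ones vector. For a further generic point $x$ of type $k$, put
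$$t_k(\nu)=\dim\big(F(X)\cap F_k(x)\big)=\delta_k+f(\nu)-f(\nu+\mathbf 1_k).$$
This is nondecreasing in $\nu$. Call $\nu$ *stationary* if $t_k(\nu+\mathbf 1_l)=t_k(\nu)$ for all $k,l$.

**Lemma 2.** *(i) For each size $\rho$ there is a stationary $\nu$ with $\rho_k\le\nu_k\le\rho_k+\delta_k$ for all $k$.*

*(ii) Let $\nu$ be stationary, and let $A$ be the space of vectors that lie in $F(X)$ for almost every $X$ of size $\nu$. Then $\dim(A\cap F_k(x))=t_k(\nu)$ a.s., and*
$$f(\nu)=\dim A+\sum_k\nu_k\big(\delta_k-t_k(\nu)\big).\tag{4}$$

*Proof.* (i) The difference $t_k(\nu+\mathbf 1_l)-t_k(\nu)$ is symmetric in $k$ and $l$. Start at $\rho$. Whenever such a difference is positive, increase by one each coordinate in the set $\{k,l\}$. Every increase of $\nu_k$ then comes with a strict increase of $t_k$, which lies in $[0,\delta_k]$. So the process stops within the stated bounds.

(ii) Adding a generic point to $X$ does not change $F(X)\cap F_k(x)$. Neither, therefore, does exchanging a point of $X$ for a new generic point of the same type. Exchanging all points in turn gives $F(X)\cap F_k(x)\subseteq F(X')$ for almost every $(X,x,X')$. By Fubini's theorem, $F(X)\cap F_k(x)\subseteq A$ a.s. Also $A\subseteq F(X)$ a.s., as one sees from a basis of $A$. This proves the first claim.

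Now let $y\in X$, and let $X'$ be obtained by exchanging $y$. The space $F(X')$ contains $A+F(X\setminus y)$ and meets $F(y)$ inside $A$. So the spaces $F(y)$, $y\in X$, are independent modulo $A$, which gives (4). ∎

By (4), the dependencies among the spaces $T_k(x)$ at a stationary size are accounted for by one fixed subspace $A$. The next lemma shows that any subspace can be replaced by one coming from a subsystem, at a small relative cost.

**Lemma 3.** *Suppose $g\ge K$, and put $\varepsilon=48K^2n^2/g^3$. Let $A\subseteq E$ be any subspace, and let $t_k$ be the generic dimension of $A\cap T_k(x)$. There is a subsystem $U$ with*
$$p_k(U)\ge t_k\quad(0\le k\le K),\qquad e(U)\le(1+\varepsilon)\dim A .$$

*Proof.* **Step 1 (differentiating twice).** For a point $x=(a,b,c)$ of type $k$, let $\Xi_k(x)$ be the preimage of $A$ under $\phi_k'(x)$. It contains $(a,-b,0)$ and $(a,0,-c)$, and generically has dimension at least $t_k+2$. Let $\widetilde U_{k,j}(x)$ be its projection to $V_{k,j}$. This space contains the $j$th vector of $x$.

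Write $O(x)=S(\langle a\rangle,\langle b\rangle,\langle c\rangle)$. We claim that, for generic $x$,
$$\mathscr L_kS(\widetilde U_k(x))\subseteq A+\mathscr L_kO(x).\tag{5}$$
Any element of $\Xi_k(x)$ extends to a polynomial function $(u,v,w)$ of the point such that, identically,
$$\mathscr L_k(u\otimes b\otimes c+a\otimes v\otimes c+a\otimes b\otimes w)\in A .$$
Differentiate with respect to $b$ in a direction $\beta$, and with respect to $c$ in a direction $\gamma$. The result stays in $A$. One of its terms is $\mathscr L_k(u\otimes\beta\otimes\gamma)$. Every other term keeps one of the factors $a,b,c$, and so lies in $\mathscr L_kO(x)$. The same argument in the other two modes proves (5).

**Step 2 (large $A$).** Let $s=\lfloor g/K\rfloor$, so that $g/(2K)\le s\le g/2$. Suppose that $\dim A\ge sg^2/4$. Choose one generic point of each type, and let $U$ consist of their spaces $\widetilde U_{k,j}$. Then $p_k(U)\ge t_k$. Since $\dim A\ge g^3/(8K)$, (5) gives
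$$e(U)-\dim A\le3(K+1)n^2\le\varepsilon\dim A .$$
From now on, assume $\dim A<sg^2/4$.

**Step 3 (confining the moving subspaces).** Fix a dataset $k\in[K]$ and a type $l\in\{0,k\}$. Let $Q_j=P_{k,j}$ if $l=0$, and $Q_j=\mathrm{Id}$ if $l=k$. These matrices have rank at least $g$. Consider the single family $F(x)=Q_1\widetilde U_{l,1}(x)$, which contains $Q_1a$, and its dimension function $f$.

Take a sample $X$ of $s$ points of type $l$. Let $Z_j$ be the $s$-dimensional span of the images under $Q_j$ of their $j$th vectors. Project (5) to $E_k$, and then to $\bigotimes_j(V_{k,j}/Z_j)$. This kills $\mathscr L_lO(x)$ for every $x\in X$. Hence the image of $A$ contains
$$(F(X)/Z_1)\otimes(\operatorname{im}Q_2/Z_2)\otimes(\operatorname{im}Q_3/Z_3).$$
The last two factors have dimension at least $g/2$, so
$$f(s)-s\le4\dim A/g^2<s.\tag{6}$$

The increments of $f$ are nonincreasing integers, and $f(s)<2s$. Thus $f(s)-f(s-1)\le1$. Also $f(s)<g$, so a new generic vector $Q_1a$ is not in $F(X)$, and $f(s+1)-f(s)\ge1$. Both increments therefore equal one, which means that $s-1$ is stationary.

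Lemma 2(ii) now gives a fixed subspace $W$ of dimension $f(s-1)-(s-1)=f(s)-s$ such that $W\cap F(x)$ has codimension one in $F(x)$. Generically $Q_1a\notin W$, so $F(x)\subseteq\langle Q_1a\rangle+W$.

Do this for both types and all modes. We obtain fixed subspaces $W^C_{k,j},W^D_{k,j}\subseteq V_{k,j}$ such that, with $x_j$ denoting the $j$th vector of a generic point of the appropriate type,
$$P_{k,j}\widetilde U_{0,j}(x)\subseteq\langle P_{k,j}x_j\rangle+W^C_{k,j},\qquad \widetilde U_{k,j}(x)\subseteq\langle x_j\rangle+W^D_{k,j}.\tag{7}$$
By (6), each of them has dimension at most $\min\{s-1,\,4\dim A/g^2\}$.

**Step 4 (removing the scaling directions).** Choose jointly generic points $x^0,\dots,x^K$, one of each type. Define
$$U_{0,j}=\{u\in\widetilde U_{0,j}(x^0):P_{k,j}u\in W^C_{k,j}\text{ for all }k\},\qquad U_{k,j}=\widetilde U_{k,j}(x^k)\cap W^D_{k,j}\quad(k\ge1).$$
We claim that $U_{k,j}$ has codimension at most one in $\widetilde U_{k,j}(x^k)$. For $k\ge1$ this follows from (7).

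For type $0$, let $\bar P_{k,j}$ be $P_{k,j}$ followed by the quotient by $W^C_{k,j}$. These maps do not depend on $x^0$, and their overlap is at least $g-K(s-1)\ge K$. If $u\in\widetilde U_{0,j}(x^0)$, then (7) gives $\bar P_{k,j}u=\mu_k\bar P_{k,j}x^0_j$ for all $k$. By Lemma 1(ii), the $\mu_k$ are equal. So $u-\mu_1x^0_j\in U_{0,j}$, which proves the claim.

We have $\phi_k(x^k)\notin A$. Otherwise, by genericity, $A$ would contain $\operatorname{im}\mathscr L_k$, whose dimension is at least $g^3$. Hence $(x^k_1,0,0)$ lies in $\prod_j\widetilde U_{k,j}(x^k)$ but not in $\Xi_k(x^k)$. It follows that $\sum_j\dim\widetilde U_{k,j}(x^k)\ge t_k+3$, and so $p_k(U)\ge t_k$.

**Step 5 (counting the equations).** For $k\in[K]$, let
$$W_{k,j}=W^C_{k,j}+W^D_{k,j},\qquad Z_{k,j}=\langle P_{k,j}x^0_j,\,x^k_j\rangle .$$
The space $W_{k,j}$ is fixed and has dimension at most $g-2$, so generically $W_{k,j}\cap Z_{k,j}=0$. The space $\sum_k\mathscr L_kS(U_k)$ lies in $\bigoplus_kS(W_k)$ by construction, and in $A+\bigoplus_kS(Z_k)$ by (5). Therefore
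$$e(U)\le\dim A+\sum_{k=1}^K\dim\big(S(W_k)\cap S(Z_k)\big).$$

Choose a basis of each $V_{k,j}$ that contains bases of $W_{k,j}$ and $Z_{k,j}$. The intersection is spanned by the basis tensors that have a factor from $W_k$ in one mode and a factor from $Z_k$ in another. There are at most $6\cdot(8\dim A/g^2)\cdot2\cdot n$ of these. Thus
$$e(U)-\dim A\le96Kn\dim A/g^2\le\varepsilon\dim A,$$
since $K\ge2$ and $n\ge g$. ∎

With a common row, there is no loss at all.

**Lemma 4.** *Suppose that each mode has a common row. Let $A\subseteq E$ be preserved by all symmetries, and define $t_k$ as in Lemma 3. There is an invariant subsystem $U$ with $p_k(U)\ge t_k$ for all $k$ and $e(U)\le\dim A$.*

*Proof.* Let $B_k=\mathscr L_k^{-1}(A)$ and $U_{k,1}=\{u:u\otimes V_{k,2}\otimes V_{k,3}\subseteq B_k\}$. Define $U_{k,2}$ and $U_{k,3}$ likewise. Then $U$ is invariant and $e(U)\le\dim A$.

Fix a mode $j$. Suppose that linear maps $J_0,\dots,J_K$ satisfy $J_lP_{l,j}=P_{l,j}J_0$ for $l\ge1$. For small $z$, the maps $\mathrm{Id}+zJ_l$ in mode $j$, with identities in the other modes, form a symmetry. Hence $J_k$, acting in mode $j$, preserves $B_k$.

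For each type $k$, there is a nonzero functional $\ell_j$ such that every map $y\mapsto\ell_j(y)q$, $q\in V_{k,j}$, occurs as such a $J_k$. To see this, write the common row as $\sigma_0=\sigma_lP_{l,j}$. Taking $J_0=q_0\sigma_0$ and $J_l=(P_{l,j}q_0)\sigma_l$ covers $k=0$ and every $k$ for which $P_{k,j}$ is onto. If $P_{k,j}$ is not onto, choose $\ell_j\neq0$ with $\ell_jP_{k,j}=0$, and take $J_k=q\ell_j$ and all other $J_l=0$.

Scale a generic $x=(a,b,c)$ of type $k$ so that $\ell_1(a)=\ell_2(b)=\ell_3(c)=1$. Write an element of $B_k\cap\tau(x)$ as
$$(\alpha a+u)\otimes b\otimes c+a\otimes v\otimes c+a\otimes b\otimes w,\qquad\ell_1(u)=\ell_2(v)=\ell_3(w)=0 .$$
Applying the maps above in modes 2 and 3 gives $(\alpha a+u)\otimes V_{k,2}\otimes V_{k,3}\subseteq B_k$. If $\alpha\ne0$ for some element, applying them in mode 1 gives $B_k=E_k$, and then $p_k(U)=d_k\ge t_k$. Otherwise every element has $u\in U_{k,1}$, and similarly $v\in U_{k,2}$ and $w\in U_{k,3}$. Then $t_k\le\dim(B_k\cap\tau(x))\le p_k(U)$. ∎

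The last lemma concerns a single term. For $x=(a,b,c)$, let $\Sigma(x)=\langle a\rangle\times\langle b\rangle\times\langle c\rangle$. For a list $X$ of further points, let $T(X\cup x)$ be the sum of the spaces $T$ of all these points, and put
$$H(X,x)=\{\xi:\phi''(x)[\xi,\zeta]\in T(X\cup x)\text{ for all }\zeta\}.$$
By multilinearity, $\phi''(x)[\xi,\zeta]\in T(x)$ whenever $\xi\in\Sigma(x)$, at every $x$. In particular, $\Sigma(x)\subseteq H(X,x)$.

**Lemma 5.** *Suppose that $g\ge K$ or that each mode has a common row. For a generic point $x$ of type $k$, we have $\dim T(x)=d_k$ and $H(\emptyset,x)=\Sigma(x)$. Moreover, $\phi_k(\hat x)=\phi_k(x)$ implies $\hat a\otimes\hat b\otimes\hat c=a\otimes b\otimes c$.*

*Proof.* Take a dataset in which type $k$ appears, and let bars denote the images of vectors in it. Let $\xi=(u,v,w)$.

If $\phi'(x)\xi=0$, reduction modulo $\bar a$ in mode 1 gives $\bar u\in\langle\bar a\rangle$. If $\xi\in H(\emptyset,x)$, take $\zeta=(0,\beta,0)$ with $\bar\beta\notin\langle\bar b\rangle$. Then
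$$\bar u\otimes\bar\beta\otimes\bar c+\bar a\otimes\bar\beta\otimes\bar w\in\tau(\bar x).$$
Reduction modulo $\bar a$ in mode 1 and $\bar b$ in mode 2 again gives $\bar u\in\langle\bar a\rangle$. If $\phi_k(\hat x)=\phi_k(x)$, the same conclusion holds for $u=\hat a$.

In all three cases $u\in\langle a\rangle$. This is immediate for $k\ge1$. For $k=0$ it follows from Lemma 1(ii) and the full column rank of the stack. The other modes are alike. Thus $H(\emptyset,x)=\Sigma(x)$, the kernel of $\phi'(x)$ is the two-dimensional space of scalings with zero sum, and the two rank-one tensors are proportional. They are equal because they have the same nonzero image. ∎

*Proof of Theorem 3.*

**Step 1 (necessity).** Let $\sum_kr_kp_k(U)>e(U)$. For a generic point $x$ of type $k$,
$$\dim\big(\tau(x)\cap S(U_k)\big)\ge p_k(U).$$
This is clear if some $U_{k,j}=V_{k,j}$. Otherwise no vector of $x$ lies in its $U_{k,j}$, and the sum $U_{k,1}\otimes b\otimes c+a\otimes U_{k,2}\otimes c+a\otimes b\otimes U_{k,3}$ is direct.

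Consider the map from lists of nonzero rank-one terms to the data. Its derivative sends a space of dimension at least $\sum_kr_kp_k(U)$ into one of dimension $e(U)$, so it has a kernel. By the constant rank theorem, a generic list lies on a curve of lists with the same data. Essential uniqueness fails.

Now suppose that $(r_k+d_k)d_k\le\dim E_k$ for all $k$. Then $r_k$ generic spaces $\tau(x)\subseteq E_k$ are independent, as in [10]. Indeed, apply Lemma 2 to this single family with $\rho=r_k$. The space $A$ is preserved by all changes of basis in the three modes, so it is $0$ or $E_k$. In either case (4) gives $f(\nu)\ge\nu d_k$.

So the map from lists to $(\mathcal C,\mathcal D_1,\dots,\mathcal D_K)$ is injective near a generic list. These tensors therefore vary along the curve. This proves (a).

**Step 2 (a common form of the hypotheses).** In case (b), let $\varepsilon$ be as in Lemma 3. Condition (2) reads $\lambda(r)\le1-2\varepsilon$. Since $n\ge g$, it forces $g\ge96K^2$, so Lemmas 3 and 5 apply.

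For $k\ge1$, projection to $E_k$ shows that both $\dim U_{k,j}$ and $\dim P_{k,j}U_{0,j}$ are at most $e(U)/g^2$. Also $\dim U_{0,j}\le\sum_k\dim P_{k,j}U_{0,j}$. Using $d\le3n$, we get
$$2d\sum_kp_k(U)\le36Kn\,e(U)/g^2\le\varepsilon\,e(U).$$
Since $(1+\varepsilon)(1-\varepsilon)\le1$, it follows that
$$(1+\varepsilon)\sum_k(r_k+2d)\,p_k(U)\le e(U)\tag{8}$$
for all $U$. In case (c), put $\varepsilon=0$. Then (8) holds for all invariant $U$.

**Step 3 (independence of the tangent spaces).** Apply Lemma 2 to the families $T_k$ with $\rho=r+d\mathbf 1$. We obtain a stationary $\nu$ between $r+d\mathbf 1$ and $r+2d\mathbf 1$, and its space $A$. Symmetries preserve $A$, because $G\,T(X)=T(GX)$ and $G$ preserves null sets.

Take $U$ from Lemma 3 in case (b), and from Lemma 4 in case (c). By (8),
$$\sum_k\nu_kt_k(\nu)\le\sum_k(r_k+2d)\,p_k(U)\le\frac{e(U)}{1+\varepsilon}\le\dim A .$$
Now (4) gives $f(\nu)\ge\sum_k\nu_kd_k$. So the spaces $T(x)$ are independent for any sample of size at most $r+d\mathbf 1$.

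**Step 4 (second derivatives).** We follow the idea of growing contact loci in [12]. Fix a type for $x$, and let $\gamma(s)$ be the generic dimension of $H(X,x)$ for $X$ of size $r+s\mathbf 1$. It is nondecreasing in $s$ and at most $d+2$.

Suppose $\gamma(0)\ge4$. Then $\gamma(s-1)=\gamma(s)$ for some $1\le s\le d-1$. For a sample $X$ of size $r+s\mathbf 1$, it follows that $H(X,x)=H(X\setminus z,x)$ for every $z\in X$. By Step 3,
$$\bigcap_{z\in X}T\big((X\setminus z)\cup x\big)=T(x).$$
Hence $H(X,x)=H(\emptyset,x)$, which has dimension three by Lemma 5. This is a contradiction. We conclude that
$$H(X,x)=\Sigma(x)\quad\text{a.s., for }X\text{ of size at most }r.\tag{9}$$

**Step 5 (a second solution lies in the span of the first).** This step is a real version, for several types, of the tangential contact criterion of [17], [18].

Let $\theta=(x_1,\dots,x_q)$ list all $q=\sum_kr_k$ points, with $x_i$ of type $k(i)$. Put $\Phi(\theta)=\sum_i\phi(x_i)$. Suppose that essential uniqueness fails on a set of positive measure. That set is semialgebraic. By Section II-C, there are a nonempty open set $\Omega$ and a $C^2$ map $\psi$ on it such that $\Phi\circ\psi=\Phi$, and $\hat\theta=\psi(\theta)$ is an essentially different solution for every $\theta\in\Omega$. Shrink $\Omega$ so that the generic conclusions of Lemma 5 and Steps 3 and 4 hold on it, and so that every common term is nonzero in every dataset.

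Write $y_i=\phi(x_i)$, $\hat y_i=\phi(\hat x_i)$ and $T=\bigoplus_iT(x_i)$. The chain rule gives $T\subseteq\sum_iT(\hat x_i)$. Since $\dim T(\hat x_i)\le d_{k(i)}$, we must have
$$T=\bigoplus_iT(\hat x_i),\qquad\dim T(\hat x_i)=d_{k(i)}.\tag{10}$$
So $\ker\phi'(\hat x_i)$ has dimension two. It would be larger if a vector of $\hat x_i$ vanished, or if $\hat y_i=0$. Thus $\hat y_i\ne0$, and this kernel lies in $\Sigma(\hat x_i)$.

Fix $l$ and choose $\xi$ with $\Phi'(\theta)\xi=\hat y_l$. Then $\hat\xi=\psi'(\theta)\xi$ satisfies $\Phi'(\hat\theta)\hat\xi=\hat y_l$. By (10), $\phi'(\hat x_i)\hat\xi_i$ is $\hat y_l$ for $i=l$ and zero otherwise. Hence $\hat\xi_i\in\Sigma(\hat x_i)$ for every $i$. Differentiating $\Phi=\Phi\circ\psi$ twice gives, for all $\zeta$,
$$\Phi''(\theta)[\xi,\zeta]=\Phi''(\hat\theta)[\hat\xi,\psi'(\theta)\zeta]+\Phi'(\hat\theta)\,\psi''(\theta)[\xi,\zeta]\in T .$$
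Take $\zeta$ supported on one point. By (9), $\xi_i\in\Sigma(x_i)$ for every $i$. Consequently
$$\hat y_l=\sum_ic_{li}(\theta)\,y_i .\tag{11}$$

**Step 6 (identifying the terms).** We finish as in the classical trisecant lemma. The $y_i$ are independent, so the $c_{li}$ are differentiable, and $\sum_lc_{li}=1$ for each $i$. Shrink $\Omega$ so that each $c_{li}$ vanishes everywhere or nowhere. Let $I_l=\{i:c_{li}\ne0\}$. These sets are nonempty and cover $[q]$.

Differentiating (11) with respect to each $x_i$, $i\in I_l$, gives
$$\bigoplus_{i\in I_l}T(x_i)\subseteq T(\hat x_l)+\langle y_i:i\in I_l\rangle .$$
Both spaces on the right contain $\hat y_l\ne0$. Therefore
$$\sum_{i\in I_l}(d_{k(i)}-1)\le d_{k(l)}-1 .$$
Summing over $l$ shows that the $q$ sets $I_l$ are disjoint. They are thus singletons, and the $\hat y_l$ are a permutation of the $y_i$.

A true common term is nonzero in all $K\ge2$ datasets, so it can only be matched with a term of type $0$. This uses all $R$ such terms. Every other true term is nonzero in exactly one dataset, which fixes its type. By Lemma 5, matched terms are equal as rank-one tensors. This contradicts the choice of $\psi$, and proves (b) and (c). ∎

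**Remark 1.** Some assumption on the overlap is needed. Suppose that the same set $I$ gives the value zero in Definition 1 in two modes. The parts of the common factors seen by the datasets in $I$ can then be multiplied by $z$ in one mode and by $1/z$ in the other. This leaves the data unchanged, whatever the ranks.

We now evaluate the conditions for the three schemes of Section III.

**Example 4** (multitask data, continued). Let $r_*=M_1M_2M_3/d$. The subspaces of an invariant subsystem are zero or whole spaces. If $h$ types have a nonzero subspace, then $e(U)=\min\{h,K\}M_1M_2M_3$. Hence the inequalities
$$\max_k\rho_k\le r_*,\qquad\rho_0+\dots+\rho_K\le Kr_*$$
are necessary for generic essential uniqueness with $\rho=r$, and sufficient with $\rho=r+2d\mathbf 1$. A single dataset can be essentially unique only if $R+L_k\le r_*$. For equal ranks and large cubic formats, coupling thus gains the factor $2K/(K+1)$.

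For $K=3$, $M_j=100$ and $R=L_1=L_2=L_3$, we have $d=298$ and the following bounds.

| Condition | Largest $R$ |
|---|---|
| Theorem 1, from [1] | 74 |
| Upper limit for any argument requiring a unique dataset | 1677 |
| Sufficient, by Theorem 3(c) | 1920 |
| Necessary, by Theorem 3(a) | 2516 |

**Example 5** (spectral image fusion, continued). Each mode has a common row. Every invertible map of $\mathbb R^{M_j}$ that preserves the kernel of the mode-$j$ degradation defines a symmetry. So each subspace of an invariant subsystem is zero, a whole space, or this kernel, whose dimension is $h_j=M_j-m_j$.

Put $n_1=m_1m_2M_3$ and $n_2=M_1M_2m_3$. Sort the invariant subsystems by the set of types that have a whole space. The empty set gives the first line below, the sets $\{1\}$ and $\{2\}$ the second, the set $\{0\}$ the third, and larger sets the fourth:
$$\rho_0+\rho_1\le m_1m_2,\qquad\rho_0+\rho_2\le m_3\min\Big\{M_1,M_2,\frac{M_1M_2-m_1m_2}{h_1+h_2}\Big\},$$
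$$d_1\rho_1+h_3\rho_0\le n_1,\qquad d_2\rho_2+(h_1+h_2)\rho_0\le n_2,$$
$$d_0\rho_0+h_3\rho_1+(h_1+h_2)\rho_2\le n_1+n_2-m_1m_2m_3,$$
$$d_0\rho_0+d_1\rho_1+d_2\rho_2\le n_1+n_2 .$$
The inequalities of all other invariant subsystems follow from nonnegative combinations of these. The six conditions are necessary with $\rho=r$ and sufficient with $\rho=r+2d\mathbf 1$, for all degradations of full row rank.

**Example 6** (partial views, continued). Let $L_k=L$ for all $k$, and put
$$\lambda_*=\frac1{m^2}\max\Big\{\frac{3R}{7},\frac{3(R+2L)}{8}\Big\}.$$
The function $U\mapsto\lambda_*e(U)-\sum_{k,j}r_k\dim U_{k,j}$ is submodular under sums and intersections of subsystems. So its minimizers are closed under sums, and there is a largest one.

This largest minimizer is preserved by changes of basis within blocks, by permutations of the modes, and by simultaneous permutations of blocks and datasets. Hence its common subspaces are all zero or all whole, and so are its distinct subspaces. The three nonzero possibilities give the values
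$$21m^3\lambda_*-9mR,\qquad24m^3\lambda_*-18mL,\qquad24m^3\lambda_*-9mR-18mL .$$
These are nonnegative, so $\lambda(r)\le\lambda_*$. The same subsystems give $\lambda(r)\ge(1-\frac1{3m})\lambda_*$.

Here $n=3m$ and $g=2m$, so Theorem 3(b) applies when $\lambda_*\le1-972/m$. The asymptotic uniqueness region is therefore
$$R<\tfrac73m^2,\qquad R+2L<\tfrac83m^2 .$$
Each dataset alone loses uniqueness beyond $R+L\approx\frac43m^2$. The theorems of [1] do not apply to this scheme at any rank.

## V. Conclusions and perspectives

Generic uniqueness of the personalized CTD is governed by a count of unknowns and equations over subsystems. This count is always necessary. For a fixed number of views whose overlap is proportional to the dimensions, it is also sufficient up to a factor $1-O(1/n)$. Neither a uniquely decomposable dataset nor a full-resolution view is required.

The constants in Theorem 3 are not optimized, and its sufficient conditions are empty for small or very thin formats. Theorem 2 remains available there. It is open to determine the exact boundary, and to treat small overlaps without a common row. The proof of Theorem 3 also gives no algorithm, and efficient computation of the decomposition near the threshold is a further open problem.
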